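# Sharp Recovery Threshold of Iterative Sparse FFT by Downsampling for Exactly $K$-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Fourier transform computes a spectrum with $K$ non-zero entries from few time samples. The iterative sFFT-DT of Hsieh, Lu and Pei does this in rounds. Each round doubles the downsampling factor and separates one more colliding frequency than the previous one. The sample cost halves from round to round, so the iteration, which they stop after four rounds, can be run to the end with almost no extra samples.

We ask whether it then recovers a randomly supported spectrum exactly. With $O(K)$ samples it does not. Starting from $B=2^L$ bins, exact recovery has a sharp threshold at $K/B=\Psi(\log_2L)/\sqrt L$, where $\Psi$ is continuous, positive and periodic. The iteration therefore needs $\Theta(K\sqrt{\log K})$ samples. At a small fixed load $\lambda=K/B$, it leaves an expected fraction $\exp(-\Theta(\lambda^{-2}))$ of the frequencies unsolved in the limit.

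More generally, if round $l$ separates $a_l$ frequencies, then under mild regularity conditions $O(K)$ samples suffice if and only if $\sum_l1/a_l<\infty$. The original choice $a_l=l+1$ fails because the harmonic series diverges.

**Index Terms:** Downsampling, iterative decoding, sharp threshold, sparse FFT, stopping sets.

## I. Introduction

### A. Background and Related Work

The fast Fourier transform (FFT) reads all $N$ entries of a signal. When only $K$ frequencies are non-zero, far fewer are needed. A common approach is to downsample the signal, which sorts the frequencies into bins by residue, and then to separate the frequencies in each bin using shifted copies of the signal.

Ghazi *et al.* [2] treat random supports with a single downsampling factor. Their bins hold $O(\log K)$ frequencies and are solved by syndrome decoding, with $O(K)$ samples in total. Pawar and Ramchandran [3] also use $O(K)$ samples. They peel frequencies across several downsamplings, which requires co-prime factors of $N$.

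Hsieh, Lu and Pei [1] introduce the top-down iteration studied here. Round $l=0,1,2,3$ solves the bins holding at most $l+1$ unsolved frequencies, after which the bins are merged in pairs. Merging may create new collisions. Their Lemma 3 argues that these die out as $l$ grows, provided that at most $K/2^l$ frequencies are left in round $l$. That proviso is not proved.

Pochimireddy, Siripuram and Osgood [4] use the same kind of nested downsampling when the support is known. Their decoder keeps every earlier equation and solves the merged linear systems. With $\eta$ shifts per round, the excess of unknowns over equations follows $X\mapsto(X+X'-\eta)^+$, a recursion of Derrida–Retaux type [5]. The decoder of [1] leads to a different recursion, in which a bin is either solved completely or passed on unchanged.

Related models appear elsewhere. Sasidharan *et al.* [6] study the minimum distance of codes with nested local checks. Faggionato *et al.* [7] study hierarchical coalescence, where small domains are merged instead of removed. Sharp thresholds that tend slowly to zero are familiar from bootstrap percolation [8], [9]. We borrow the notion of a stopping set from iterative decoding [10]. We know of no earlier determination of the threshold of the iteration in [1]. Table I compares the results.

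**Table I.** Samples used by downsampling methods on random supports.

| | Support | Downsampling | Decoder | Samples |
|---|---|---|---|---|
| [2] | unknown | one factor | syndrome decoding | $O(K)$ |
| [3] | unknown | from co-prime factors | peeling | $O(K)$ |
| [4] | known | nested | merged linear systems | $O(K)$ |
| [1] | unknown | nested, four rounds | $a_l=l+1$ | $O(K)$, partial recovery |
| This paper | unknown | nested, all rounds | $a_l=l+1$ | $\Theta(K\sqrt{\log K})$, necessary and sufficient |
| This paper | unknown | nested, all rounds | general $a_l$ | $O(K)$ if and only if $\sum 1/a_l<\infty$ |

### B. Our Contributions

We first treat a general sequence $(a_l)$. Up to constant factors, the critical load lies between $2^{-\Sigma_L}$ and $e^{-\Sigma_L/2}$, where $\Sigma_L=\sum_{l<L}1/(a_l+1)$. The threshold is sharp whenever this sum diverges (Theorem 1). This gives the summability criterion (Theorem 2). It also shows that the proviso of [1, Lemma 3] cannot hold for all rounds at any fixed load. A change of schedule after the fourth round gives exact recovery from $21.5K$ samples.

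For linear sequences we then find the threshold up to a factor $1+o(1)$, in terms of a periodic function (Theorem 3). In general this function cannot be replaced by a constant (Theorem 4).

Finally, we show that for long signals the samples of [1] do determine the spectrum at constant load (Theorem 5). In that regime the factor $\sqrt{\log K}$ is due to the decoder alone.

### C. Organization of This Paper

Sec. II treats general schedules and Sec. III treats linear ones. Sec. IV concludes. The Appendix proves Theorem 4.

## II. Iterative sFFT-DT for General Schedules

Throughout, $\log$ has base 2, and $N$, $d$ and $B=N/d=2^L$ are powers of two. The signal is $x[t]=\sum_f\hat x[f]z_f^t$, where $z_f=e^{2\pi if/N}$. As in [1], each frequency belongs to the support $S$ independently with probability $K/N$. We assume that, given $S$, the non-zero values have a joint density. The *load* is $\lambda=K/B$. The choice in [1] is $\lambda=1/4$.

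### A. Problem Formulation

A *bin of level $l$*, for $0\le l\le L$, is a residue class modulo $B/2^l$. It has $d2^l$ elements, and for $l\ge1$ it is the union of two bins of level $l-1$, its *halves*. The syndromes of a bin $V$ are $m_j(V)=\sum_{f\in V}\hat x[f]z_f^j$. One FFT of the samples $x[j+d2^lt]$, $0\le t<B/2^l$, gives $m_j(V)$ for all bins of level $l$.

**Definition 1.** A *schedule* is a non-decreasing sequence of positive integers $a_l$ such that $b_l=a_l+1$ satisfies
$$b_l\to\infty,\qquad b_{l+1}\le2b_l,\qquad b_{l+1}/b_l\to1 .$$
We put $a_{-1}=0$ and $\Sigma_L=\sum_{l<L}1/b_l$.

We assume $d\ge2b_0$. Constants may depend on the schedule but never on $d$.

Round $l$, for $l=0,\dots,L$, has three steps.

1. Compute the syndromes with $2a_{l-1}\le j<2a_l$ by FFT.
2. Obtain those with $j<2a_{l-1}$ by adding the syndromes of the two halves. Remove the solved frequencies from all syndromes.
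3. In each bin, use syndrome decoding to look for a vector supported on at most $a_l$ of its elements that has these $2a_l$ syndromes. If there is one, declare its entries solved.

Algorithm 1 of [1] is the first four rounds of the schedule $a_l=l+1$. The number of samples lies between $2a_0B$ and
$$\sum_{l\ge0}2(a_l-a_{l-1})B2^{-l}=B\sum_{l\ge0}a_l2^{-l}<\infty. \tag{1}$$
So using $O(K)$ samples is equivalent to keeping $\lambda$ bounded away from zero.

**Lemma 1.** Almost surely, round $l$ correctly solves every bin with at most $a_l$ unsolved frequencies and changes no other bin.

*Proof.* Use induction on $l$, and let $T$ be the unsolved set in the bin. Any $2a_l$ or fewer of the Vandermonde vectors $(z_f^j)_{j<2a_l}$ are independent. This gives uniqueness when $|T|\le a_l$.

If $|T|>a_l$, the vectors of $T$ span a space of dimension greater than $a_l$. For each $T'$ with $|T'|\le a_l$, the values whose syndromes lie in the span of $T'$ thus form a proper subspace. There are finitely many triples $(l,T,T')$. ∎

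Let $X_l$ be the number of frequencies left in a given level-$l$ bin after round $l$. Let $Y\sim\mathrm{Bin}(d,\lambda/d)$, and let $X_l'$ be an independent copy of $X_l$. By Lemma 1, in distribution,
$$X_0=Y\,\mathbf 1[Y\ge b_0],\qquad X_{l+1}=(X_l+X_l')\,\mathbf 1[X_l+X_l'\ge b_{l+1}]. \tag{2}$$
These laws do not depend on $L$, and they increase stochastically with $\lambda$. Put $q_l=\Pr(X_l>0)$. Then $q_L$ is the probability that exact recovery fails.

Theorems 1–4 use only (2). They therefore also apply to level-by-level erasure decoding of a binary hierarchy of local codes in which level $l$ repairs exactly the blocks with at most $a_l$ erasures.

### B. Stopping Sets

**Definition 2.** A non-empty subset $T$ of a level-$l$ bin is a *stopping set* of that bin if, for each $j\le l$, every level-$j$ bin contains either none or at least $b_j$ of its elements.

A stopping set contained in $S$ is untouched through round $l$. Conversely, if frequencies remain after round $l$, they form a stopping set.

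Let $h_l(k)$ be $d^{-k}$ times the number of stopping sets of size $k$ in a level-$l$ bin. Then $h_l(k)=0$ for $k<b_l$, and
$$h_0(k)=\binom dk d^{-k}\ \ (k\ge b_0),\qquad h_{l+1}(k)=2h_l(k)+\sum_{i+j=k}h_l(i)h_l(j)\ \ (k\ge b_{l+1}). \tag{3}$$
Put $A_l(s)=\sum_kh_l(k)s^k$. The union bound gives
$$\Pr(X_l=k)\le h_l(k)\lambda^k,\qquad q_l\le A_l(\lambda). \tag{4}$$
The whole bin is a stopping set, so $A_l\neq0$. Define $\rho_l$ as the positive solution of $A_l(\rho_l)=1$.

**Lemma 2.** If $j\ge1$ and $b_{l+j}\le2b_l$, then for $s\ge0$,
$$A_{l+j}(s)\ge2^{j-1}A_l(s)^2,\qquad 1-q_{l+j}\le(1-q_l^2)^{2^{j-1}}. \tag{5}$$
Moreover, $3^{-1/b_{l+1}}\rho_l\le\rho_{l+1}\le\rho_l$ for every $l$.

*Proof.* A bin of level $l+j$ contains $2^{j-1}$ bins of level $l+1$. Suppose both halves of one of them contain stopping sets. Their union has at least $2b_l$ elements, so it is a stopping set up to level $l+j$. Counting such unions gives the first inequality. Independence of disjoint bins gives the second.

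By (5) and (3), $1\le A_{l+1}(\rho_l)\le3$. Every term of $A_{l+1}$ has degree at least $b_{l+1}$, which gives the last claim. ∎

### C. Analysis

We first bound the number of stopping sets. We then show that at small load the union bound (4) locates the threshold.

#### 1) Number of Stopping Sets

Fix $L$ and put $\ell(k)=\#\{l<L:b_l\le k\}$.

**Lemma 3.** Let $F\ge0$ satisfy $F(i+j)\ge F(i)+F(j)+\ell(\min(i,j))$ for all integers $i,j\ge1$. Then
$$\sum_kh_L(k)\,2^{-L-F(k)}(5/6)^k\le1 .$$

*Proof.* Put $u_l=2^{-l}h_l$. By (3), for $n\le L$,
$$u_n(k)\le h_0(k)+\sum_{i+j=k}\ \sum_{l<n}2^{l-1}u_l(i)u_l(j).$$
A term vanishes unless $l<\ell(\min(i,j))$. For $U(k)=\max_{l\le L}2^{-F(k)}u_l(k)$, summing the geometric series gives
$$U(k)\le h_0(k)+\tfrac12\sum_{i+j=k}U(i)U(j).$$

Let $G_n=\sum_{k\le n}U(k)(5/6)^k$. We have $h_0(1)=0$, $h_0(k)\le1/k!$ and $e^{5/6}-1-5/6<1/2$. Hence $G_n\le\frac12+\frac12G_{n-1}^2$, and $G_n\le1$ by induction. ∎

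**Lemma 4.** Let $b_L\le k<2b_L$, and let $n_l$ be the largest power of two with $n_lb_l\le k$. Then
$$h_L(k)\ge(4b_0)^{-k}\,2^{\sum_{l<L}n_l}.$$

*Proof.* We have $n_L=1$ and $n_l\in\{n_{l+1},2n_{l+1}\}$. Select $n_l$ bins at each level, starting from level $L$. If $n_l=2n_{l+1}$, take both halves of every selected bin of level $l+1$. Otherwise take one half of each, which can be done in $2^{n_l}$ ways. The values $n_l$ at levels of the first kind sum to at most $2n_0\le k$. So there are at least $2^{\sum_{l<L}n_l-k}$ selections.

Assign $k$ frequencies to the top bin, and split the assigned number as evenly as possible whenever both halves are selected. A selected level-$l$ bin receives $\lfloor k/n_l\rfloor$ or $\lceil k/n_l\rceil$, which is at least $b_l$. So every placement with these counts is a stopping set, and it determines the selection.

A selected level-0 bin receives some number $m\le2b_0\le d$. It contributes the factor $\binom dm d^{-m}\ge m^{-m}\ge(2b_0)^{-m}$. Multiplying these factors proves the lemma. ∎

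#### 2) Relationship between Stopping Sets and Failure Probability

Fix $l_0$ such that $b_{l+1}\le2^{1/5}b_l$ for all $l\ge l_0$.

**Lemma 5.** Suppose $l\ge l_0$ and $q_l\ge1/2$. Then $q_n\ge1/2$ for all $n\ge l+3$, and $2^{-n}\mathbb EX_n\ge2^{-l-3}$ for all $n$.

*Proof.* For $j=3,4,5$, inequality (5) gives $1-q_{l+j}\le(3/4)^4<1/2$. Iterating proves the first claim.

Let $m=l+5$. A level-$m$ bin contains 16 bins of level $l+1$. Each of them whose halves are both unsolved contributes at least $2b_l$ to $X_m$. Hence $\mathbb EX_m\ge32q_l^2b_l\ge4b_m$.

By (2), $2\mathbb EX_n-b_{n+1}\le\mathbb EX_{n+1}\le2\mathbb EX_n$. So $2^{-n}\mathbb EX_n$ is non-increasing, and its limit is at least
$$2^{-m}\Big(\mathbb EX_m-\sum_{i\ge1}2^{-i}b_{m+i}\Big)\ge2^{-m}\cdot2b_m\ge2^{-l-3}.\qquad∎$$

**Lemma 6.** For each $\varepsilon>0$ there is $\lambda_0>0$ with the following property for all $L$ and $d$. If $(1+\varepsilon)\rho_L\le\lambda\le\lambda_0$, then $q_l\ge1/2$ for some $l\le L$.

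*Proof.* Suppose that $\lambda<1$ and that $q_l<1/2$ for all $l\le L$. Put $t_0=\lambda(1-\lambda)$ and $t_{l+1}=t_l(1-q_l)^{1/b_l}$. We claim that $\Pr(X_l=k)\ge h_l(k)t_l^k$ for $k\ge1$.

For $l=0$, this follows from $(1-\lambda/d)^{d-k}\ge1-\lambda$. For $k\ge b_{l+1}$, induction gives
$$\begin{aligned}\Pr(X_{l+1}=k)&=2(1-q_l)\Pr(X_l=k)+\sum_{\substack{i+j=k\\ i,j\ge1}}\Pr(X_l=i)\Pr(X_l=j)\\&\ge(1-q_l)h_{l+1}(k)t_l^k\ \ge\ h_{l+1}(k)t_{l+1}^k.\end{aligned}$$
Therefore $A_L(t_L)\le q_L<1$, and so
$$\rho_L>t_L\ge\lambda(1-\lambda)\exp\Big(-2\sum_{l<L}q_l/b_l\Big). \tag{6}$$

Group the levels into blocks $I_m=\{l\le L:2^m\le b_l<2^{m+1}\}$. Let $n$ be the last level of a block, and let $n-j$ be an earlier one. By (5),
$$\tfrac12<1-q_n\le\exp(-2^{j-1}q_{n-j}^2),$$
so $q_{n-j}\le2^{(1-j)/2}$. Thus $\sum_{l\in I_m}q_l<4$.

The blocks with $m\ge M$ contribute at most $8\cdot2^{-M}$ to the sum in (6). The other blocks contain a number of levels bounded in terms of $M$, and $q_l\le2^l\lambda$. So the sum tends to zero with $\lambda$, uniformly in $L$ and $d$. For small $\lambda$, (6) then contradicts $\lambda\ge(1+\varepsilon)\rho_L$. ∎

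### D. Recovery Performance and Sample Complexity

**Theorem 1.** For every schedule:

(a) $\frac56\,2^{-\Sigma_L}\le\rho_L\le4b_0\,e^{-\Sigma_L/2}$.

(b) If $\lambda\le\rho_L$, then $q_L\le(\lambda/\rho_L)^{b_L}$.

(c) If $\Sigma_L\to\infty$ and $\varepsilon>0$ is fixed, then $q_L\to1$ as $L\to\infty$, uniformly over $d$ and over $\lambda\ge(1+\varepsilon)\rho_L$.

*Proof.* (a) The function $g(k)=(k/b-1)^+$ satisfies $g(i+j)\ge g(i)+g(j)+\mathbf 1[\min(i,j)\ge b]$. So Lemma 3 applies to $F(k)=\sum_{l<L}(k/b_l-1)^+$. For $k\ge b_L$ we have $L+F(k)=k\Sigma_L$. Hence $A_L(\frac562^{-\Sigma_L})\le1$, which is the lower bound.

For the upper bound, take $\kappa=2^ub_L$ with $u$ uniform in $[0,1)$, and use Lemma 4 with $k=\lfloor\kappa\rfloor$. Writing $\{\cdot\}$ for the fractional part,
$$n_l/k\ge n_l/\kappa=2^{-\{\log(\kappa/b_l)\}}/b_l .$$
The right side has mean $1/(2b_l\ln2)$. So some $k$ has $\sum_{l<L}n_l/k\ge\Sigma_L/(2\ln2)$. For this $k$,
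$$\rho_L\le h_L(k)^{-1/k}\le4b_0e^{-\Sigma_L/2}.$$

(b) This follows from (4), since every term of $A_L$ has degree at least $b_L$.

(c) By monotonicity we may take $\lambda=(1+\varepsilon)\rho_L$, which tends to zero by (a). Fix $j\ge1$ and put $L'=L-j-3$. By Lemma 2, $\lambda\ge(1+\varepsilon/2)\rho_{L'}$ for large $L$.

Lemma 6 gives $l\le L'$ with $q_l\ge1/2$. Since $q_l\le2^l\lambda$, we have $l\ge l_0$ for large $L$. Lemma 5 now gives $q_{L-j}\ge1/2$. Also $b_L\le2b_{L-j}$ for large $L$, so (5) gives $1-q_L\le(3/4)^{2^{j-1}}$. Since $j$ was arbitrary, $q_L\to1$. ∎

The expected unsolved fraction is $\mathbb EX_L/K=2^{-L}\mathbb EX_L/\lambda$. At fixed $\lambda$ and $d$, it decreases to a limit $\phi(\lambda)$ as $L\to\infty$.

**Theorem 2.** The iteration achieves exact recovery with probability tending to one from $O(K)$ samples if and only if $\sum_l1/a_l<\infty$. More precisely:

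(a) If the series converges and $\lambda<\lambda_*=\frac562^{-\Sigma_\infty}$, then $q_L\le(\lambda/\lambda_*)^{b_L}$.

(b) If it diverges, then for every fixed $\lambda>0$ we have $q_L\to1$, and $\phi(\lambda)$ is bounded below by a positive constant independent of $d$.

*Proof.* Everything except the bound on $\phi$ follows from Theorem 1 and (1). Since $\mathbb EX_L$ increases with $\lambda$, it suffices to treat small $\lambda$.

Let $L^+$ be the least $L$ with $8b_0e^{-\Sigma_L/2}\le\lambda$. Then $\lambda\ge2\rho_{L^+}$, so Lemma 6 gives $l\le L^+$ with $q_l\ge1/2$. As before, $l\ge l_0$. Lemma 5 yields
$$\lambda\,\phi(\lambda)\ge2^{-L^+-3}.\qquad∎ \tag{7}$$

For example, keep the load $\lambda=1/4$ and the four rounds of [1], and continue with $a_l=l(l-2)$ for $l\ge4$. Then $\Sigma_\infty=\frac{77}{60}+\frac{\pi^2}6-\frac54<1.679$, so $\lambda_*>0.26$. By (1), at most $21.5K$ samples are read. The failure probability is at most $(25/26)^{(L-1)^2}$ for $L\ge4$.

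## III. Iterative sFFT-DT for Linear Schedules

Call a schedule *linear with parameter* $r>0$ if $a_l=l/r+O(1)$. The schedule of [1] has $r=1$. We first locate the stopping sets that dominate $A_L$. We then compare the levels $L$ and $2L$.

### A. Size of the Dominant Stopping Sets

**Lemma 7.** For every schedule and every $L$, some $k\in[b_L,2b_L)$ satisfies $h_L(k)\rho_L^k\ge e^{-4b_0}b_L^{-9}$.

*Proof.* Put $s=\rho_L\le4b_0$. By Lemma 2, $A_l(s)\le1$ for $l\le L$. If $n$ is the last level of a block $I_m$, then (5) gives $A_{n-j}(s)\le2^{(1-j)/2}$ at its earlier levels. Each block therefore contributes less than 5 to $\sum_lA_l(s)$. There are at most $\log b_L$ blocks, so
$$\prod_{l<L}(1+A_l(s))\le b_L^8 .$$

Define
$$M_l=\sum_{k\ge b_L}h_l(k)s^k,\quad W_l=\sum_{b_L\le k<2b_L}h_l(k)s^k,\quad Q_l=\sum_{i,j<b_L\le i+j}h_l(i)h_l(j)s^{i+j}.$$
For $l<L$, (3) gives
$$M_{l+1}\le2(1+A_l(s))M_l+Q_l,\qquad W_{l+1}\ge2W_l+Q_l .$$
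Also $M_0\le e^sW_0$, because $h_0(b_L+i)\le h_0(b_L)/i!$. By induction, $M_n\le e^sW_n\prod_{l<n}(1+A_l(s))$. Hence $1=M_L\le e^{4b_0}b_L^8W_L$. Finally, $W_L$ has $b_L$ terms. ∎

### B. Recovery Threshold and Unsolved Fraction

**Theorem 3.** Fix a linear schedule with parameter $r$. There are Lipschitz functions $\Psi_d$ of period 1, bounded above and below by positive constants independent of $d$, such that
$$\rho_L=(1+o(1))\,\Psi_d(\log L)\,L^{-r/2}$$
uniformly in $d$. Consequently, for fixed $\varepsilon>0$, the probability of exact recovery

- tends to 1 if $\lambda\le(1-\varepsilon)\Psi_d(\log L)L^{-r/2}$;
- tends to 0 if $\lambda\ge(1+\varepsilon)\Psi_d(\log L)L^{-r/2}$.

Moreover, $\phi(\lambda)=\exp(-\Theta(\lambda^{-2/r}))$ as $\lambda\to0$.

*Proof.* *Step 1: order of magnitude.* Since $\Sigma_L=r\ln L+O(1)$, Theorem 1(a) gives $\rho_L=O(L^{-r/2})$.

Choose $D\ge0$, independent of $L$, with $\ell(k)\le rk+D$. Put $F(k)=\frac r2k\log k+D(k-1)$. The binary entropy $H$ satisfies $H(y)\ge2\min(y,1-y)$. Hence
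$$F(i+j)-F(i)-F(j)=\tfrac r2(i+j)H\big(\tfrac i{i+j}\big)+D\ge r\min(i,j)+D,$$
and Lemma 3 applies. With the $k=\Theta(L)$ of Lemma 7,
$$e^{-4b_0}b_L^{-9}\le2^{L+F(k)}(6\rho_L/5)^k. \tag{8}$$
Taking $k$-th roots gives $\rho_L=\Omega(L^{-r/2})$.

*Step 2: doubling.* Keep the same $k$. Let $m$ be the largest level at most $2L-1$ with $b_m\le k$. Let $n$ be the largest level at most $2L$ with $b_n\le2k$. Then $L\le m<n$. Since $b_L\le k<2b_L$, we have $m=rk+O(1)$ and $n=2L-O(1)$.

We carry two stopping sets of size $k$ up to level $m$, join them, and carry their union up to level $n$. By (3),
$$h_n(2k)\ge2^{n-m-1}\big(2^{m-L}h_L(k)\big)^2=2^{rk+O(1)}h_L(k)^2 .$$
Lemmas 2 and 7 then give
$$\rho_{2L}\le\rho_n\le h_n(2k)^{-1/(2k)}\le2^{-r/2}\rho_L\,e^{O((\log L)/L)}. \tag{9}$$

*Step 3: convergence.* Extend $\xi_d(L)=\ln(L^{r/2}\rho_L)$ to real $L$ by linear interpolation, and put $g_d(u)=\xi_d(2^u)$ for $u\ge1$. By Step 1 and Lemma 2, the functions $g_d$ are uniformly bounded and uniformly Lipschitz. By (9),
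$$g_d(u+1)\le g_d(u)+O(u2^{-u}).$$
The errors are summable, so $\psi_d(u)=\lim_{n}g_d(u+n)$ exists. It is Lipschitz and has period 1. Also $g_d(u)\ge\psi_d(u)-O(u2^{-u})$ uniformly in $d$. For each fixed $d$, equicontinuity gives $g_d(u)-\psi_d(u)\to0$.

It remains to make the upper bound uniform in $d$. By (3), $h_l(k)$ is non-decreasing in $d$, so $g_d$ and $\psi_d$ are non-increasing in $d$. Being bounded and uniformly Lipschitz, the $\psi_d$ converge uniformly as $d\to\infty$. Given $\delta>0$, choose $d_0$ with $\psi_{d_0}\le\psi_d+\delta$ for all $d\ge d_0$. For such $d$ and large $u$,
$$g_d(u)\le g_{d_0}(u)\le\psi_d(u)+2\delta .$$
Only finitely many $d$ are smaller than $d_0$. Put $\Psi_d=e^{\psi_d}$. The threshold statement now follows from Theorem 1(b) and (c).

*Step 4: unsolved fraction.* Here $L^+=O(\lambda^{-2/r})$, so (7) gives the lower bound on $\phi$. By Step 1, some $L=\Omega(\lambda^{-2/r})$ has $\rho_L\ge2\lambda$. For this $L$, (4) gives
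$$\mathbb EX_L\le\sum_kk2^{-k}h_L(k)\rho_L^k\le1.$$
Hence $\lambda\phi(\lambda)\le2^{-L}$. ∎

For $a_l=l+1$, the threshold is $B\sim K\sqrt{\log K}/\Psi_d(\log\log K)$. Exact recovery thus takes $\Theta(K\sqrt{\log K})$ samples, and the radix-2 FFTs take $\Theta(K\log^{3/2}K)$ operations.

*Remark.* A better solver for single bins does not restore a constant load. Suppose the solver is even told the support. From $2l+2$ syndromes it can determine $2l+2$ values. If there are more unknowns, it can determine none, since any $2l+2$ of the Vandermonde columns already span the syndrome space. This is recursion (2) with $r=1/2$. For $d\ge8$, such a solver therefore still needs $\Theta(K\log^{1/4}K)$ samples.

### C. Oscillation of the Threshold

For an integer $r$, consider $a_l=1+\lfloor l/r\rfloor$. Nothing is read or solved at levels where $a_l$ does not increase. So this is the iteration of [1] with the downsampling factor multiplied by $2^r$ between rounds.

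**Theorem 4.** For this schedule and every sufficiently large $r$, none of the functions $\Psi_d$ is constant.

The proof is in the Appendix.

### D. Identifiability from the Same Samples

We return to $a_l=l+1$. The sampled times are $\Omega=\Omega_0\cup(\Omega_0+1)$, where
$$\Omega_0=\bigcup_{l\le L}(2l+d2^l\mathbb Z)\pmod N.$$

Merging two unsolved bins discards their separate syndromes. The next theorem shows that the discarded information would have been enough. The first half of its proof is a variant of the known-support analysis in [4]. The second half removes knowledge of the support by the shift invariance used in ESPRIT [11].

**Theorem 5.** Fix $0<\lambda<\ln2$, and let $K\to\infty$ with $d/(K\log K)\to\infty$. With probability tending to one, $\hat x$ is the only spectrum with at most $|S|$ non-zero entries that produces the samples $x|_\Omega$.

*Proof.* We first match the elements of $S$ to distinct bins, of any level, that contain them. For a non-empty set $U$ of level-0 bins, let $\tau(U)$ be the number of bins of all levels that contain a member of $U$. If Hall's condition fails, some $U$ holds more than $\tau(U)$ frequencies. By Markov's inequality, this has probability at most
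$$w_L=\sum_U4^{-\tau(U)}(\mathbb E4^Y)^{|U|}.$$
Here $w_0\le e^{3\lambda}/4<2$ and $w_{l+1}=(2w_l+w_l^2)/4$. So $w_L\to0$.

Condition on the counts in the level-0 bins, assuming that a matching exists and that $|S|\le2K$. For each matched bin $V$ of level $l$, form the row $(\mathbf 1[f\in V]z_f^{2l})_{f\in S}$. It represents $m_{2l}(V)$, which is a linear combination of samples in $\Omega_0$.

Regard the $z_f$ as variables. Each frequency lies in one bin per level, so distinct matchings give distinct monomials in the determinant of these rows. The determinant is therefore a non-zero polynomial of degree at most $2L$ in each variable. Reveal the frequencies one at a time. Each is uniform on at least $d-2K$ values, and at most $2L$ of these make the remaining polynomial identically zero. So the determinant vanishes with probability at most $4LK/(d-2K)\to0$. Thus, with probability tending to one, the vectors $(z_f^t)_{t\in\Omega_0}$, $f\in S$, are independent.

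Put $v_f=(z_f^t)_{t\in\Omega}$, and suppose $v_g=\sum_{f\in S}c_fv_f$. Comparing the times $t$ and $t+1$ gives
$$\sum_{f\in S}c_f(z_f-z_g)z_f^t=0\qquad(t\in\Omega_0).$$
Some $c_f$ is non-zero, so $g\in S$.

Finally, suppose $x|_\Omega$ lies in the span of $\{v_g:g\in S'\}$, where $|S'|\le|S|$. The values have a density and there are finitely many $S'$, so almost surely this span contains all $v_f$, $f\in S$. By dimension the two spans are equal. Hence $S'\subseteq S$, and independence determines the values. ∎

In this regime, at the load $1/4$ of [1], the samples determine the spectrum with probability tending to one, while the iteration fails with probability tending to one.

## IV. Conclusions

Top-down iterative downsampling recovers a random sparse spectrum from $O(K)$ samples exactly when $\sum1/a_l$ converges. The schedule $a_l=l+1$ lies just on the divergent side. It has a sharp threshold and needs $\Theta(K\sqrt{\log K})$ samples, whereas a quadratic schedule needs only $O(K)$. The negative results are asymptotic and do not conflict with the simulations in [1].

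Two questions remain open. We have not decided whether $\Psi_d$ is constant when $r=1$. Theorem 5 proves uniqueness only, and we do not know a fast decoder that attains it.

## V. Appendix

*Proof of Theorem 4.* Here $b_l=2+\lfloor l/r\rfloor$. Take $L=r(b-2)$, so that $b_L=b$. Below level $L$, each of the values $2,\dots,b-1$ is taken $r$ times. Since $L/b\to r$, it suffices to show that $b^{r/2}\rho_L$ does not converge.

First let $b=2^j$, and use Lemma 4 with $k=b$. If $b_l\in(2^{m-1},2^m]$, then $n_l=b/2^m$. So $\sum_{l<L}n_l=r(jb/2-1)$, and
$$b^{r/2}\rho_L\le8\cdot2^{r/b}=8+o(1). \tag{10}$$

Next let $b=3\cdot2^j$. Let $\sigma(k)$ be the total number of ones in the binary expansions of $0,\dots,k-1$. We use the known inequality [12], [13]
$$\sigma(i+i')\ge\sigma(i)+\sigma(i')+\min(i,i').$$
Since $\ell(k)\le r(k-1)$, Lemma 3 applies to $F(k)=r(\sigma(k)-k+1)\ge0$. As in (8), some $k\in[b,2b)$ satisfies
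$$\log(1/\rho_L)\le r\Big(\frac bk-1+\frac{\sigma(k)}k\Big)+\log\frac65+o(1).$$

Write $k=2^m+i$ with $0\le i<2^m$, and put $y=i/k$ and $t=k/b\in[1,2)$. We have $\sigma(k)=m2^{m-1}+\sigma(i)+i$. Induction on $k$, using $H(y)\ge2y$, gives
$$\sigma(k)\le\tfrac k2\big(\log k-H(y)+2y\big)\le\tfrac k2\log k.$$
Therefore
$$\frac bk-1+\frac{\sigma(k)}k\le\frac12\log b-\Big[1-\frac1t-\frac12\log t\Big]-\frac12\big[H(y)-2y\big].$$

Both brackets are non-negative. The first is strictly concave in $\log t$ and vanishes only at $t=1$ and $t=2$. We have $y=1-2/(3t)$ for $t<4/3$, and $y=1-4/(3t)$ otherwise. So $y\to1/3$ at both endpoints, and $H(1/3)>2/3$. The subtracted terms therefore total at least an absolute constant $\delta>0$, and
$$b^{r/2}\rho_L\ge\tfrac56\,2^{r\delta}-o(1).$$
For large $r$, this exceeds the bound (10). ∎
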